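\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Np}{\mathcal{N}_p}
\newcommand{\one}{\mathbf{1}}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{coro}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Insider games outside semimartingale theory:\\ a H\"ormander condition for two players with analytic signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic differential games driven by a Brownian motion $B$, in which two insiders control both drift and volatility. Their signals are analytic functions of independent Gaussian noise and of a \emph{secret}, which is a finite-dimensional functional of $B$ with a density. Each signal has a conditional density given the path, but the pair need not have one. For bounded controls and smooth bounded coefficients, we prove that the forward state equation is well posed for every secret if and only if the level sets of the signals satisfy a bracket condition of H\"ormander type. The same condition without brackets decides whether $B$ is a semimartingale in the pooled filtration for every secret. In particular, there are well-posed games in which the players together know the whole path of $B$ from the start. Under the full H\"ormander condition, the payoffs are uniform limits of payoffs of games with a joint Donsker delta functional, so equilibria of those games are approximate equilibria of the given one.
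\end{abstract}

\section{Introduction}

In this paper we determine, for a class of analytic signals, when the state equation of a game between two insiders makes sense.

Draouil and \O ksendal \cite{DrO1} study games in which player $i$ knows a random variable $Y_i$ from time $0$. The state reacts to both controls, so it is adapted only to the \emph{pooled filtration} $\mathbb{G}$ generated by $B$, $Y_1$ and $Y_2$. They interpret the state equation by forward integrals, which do not presuppose a semimartingale. Their method, however, uses the Donsker delta functional of the pair $Y=(Y_1,Y_2)$, through the conditional density $\E[\delta_Y(y)|\F_T]$. By Jacod's theorem \cite{J}, such a density makes $B$ a $\mathbb{G}$-semimartingale after all.

With one insider the semimartingale property cannot be avoided. By the Bichteler--Dellacherie theorem \cite{P}, it holds as soon as the integrals of simple controls bounded by $1$ are bounded in probability. See \cite{BO} and \cite{AI} for versions in terms of utility. We show that with two insiders it can be avoided, and we find the condition that replaces it.

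The setting is as follows. Let $B$ be a one-dimensional Brownian motion with augmented filtration $\mathbb{F}=\{\F_t\}$, and fix $T>0$. A \emph{secret} is an $\F_T$-measurable random vector $S\in\R^k$ with a Lebesgue density. Let $W\in\R^N$ be standard Gaussian and independent of $\F_T$. For instance, $W$ may be built from increments of $B$ after $T$. The signals are
\begin{equation}
Y_i=F_i(S,W)\in\R^{d_i},\qquad i=1,2,
\end{equation}
where $F_i(s,w)$ is real analytic on $\R^{k+N}$ and $\partial_wF_i$ has rank $d_i$ somewhere, hence almost everywhere. Thus each $Y_i$ has a conditional density given $\F_T$.

A \emph{control} of player $i$ is a process $u_i(t,Y_i)$ with values in a compact set $\mathbf{A}_i\subset\R^l$, where $u_i(t,y_i,\omega)$ is measurable for the product of the $\mathbb{F}$-predictable and Borel $\sigma$-fields. No regularity in $t$, $y_i$ or $\omega$ is assumed. With $u=(u_1,u_2)$, the state equation in $\R^m$ is
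\begin{equation}\label{state}
X(t)=x_0+\int_0^t b(X(v),u(v))\,dv+\int_0^t\sigma(X(v),u(v))\,d^-B(v),
\end{equation}
where $b,\sigma\in C_b^\infty$. Time and bounded functions of $Y_i$ can be included as components of $u_i$. The forward integral \cite{RV} is the limit, uniformly on $[0,T]$ in probability, of the integrals against
\[
\dot B^\varepsilon(v)\,dv,\qquad \dot B^\varepsilon(v)=\varepsilon^{-1}\big(B((v+\varepsilon)\wedge T)-B(v)\big).
\]

\begin{definition}\label{wp}
The signals are \emph{well posed} if the following hold for all such $\mathbf{A}_i,x_0,b,\sigma$.
\begin{enumerate}
\item[(W1)] For every $u$, the integral $M(t,x)=\int_0^t\sigma(x,u)\,d^-B$ exists and has a version continuous in $(t,x)$, and \eqref{state} has exactly one solution $X^u$ such that a.s., uniformly in $t<t'$,
\begin{equation}\label{reg}
X(t')-X(t)=M(t',X(t))-M(t,X(t))+O(|t'-t|^{4/5}).
\end{equation}
\item[(W2)] If $u^n-\tilde u^n\to0$ in $dt\otimes\mathbf{P}$-measure, then $X^{u^n}-X^{\tilde u^n}\to0$ uniformly in probability.
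\item[(W3)] The laws of $X^u$, as $u$ ranges over all controls, are tight in $C([0,T];\R^m)$.
\end{enumerate}
\end{definition}

Formula \eqref{reg} is the usual first-order expansion of a solution. We claim uniqueness only among solutions that have it.

On the set where both $\partial_wF_i$ are onto, put
\[
\hat V_i=\ker dF_i,\qquad V_i=\ker dF_i\cap\ker ds .
\]
Let $L$ be spanned at each point by the vector fields tangent to $V_1$ or $V_2$ and all their iterated Lie brackets. Define $\hat L$ in the same way from $\hat V_1,\hat V_2$. Let $r$ and $\hat r$ be the maximal dimensions of $L$ and $\hat L$, and call a point \emph{regular} if both are attained there. By Cramer's rule the four kernels are spanned by globally analytic vector fields, so the regular points form an open set of full measure.

Since $\hat V_1$ projects onto $\R^k$ and $L\subset\hat L\cap\ker ds$, we have $\hat r\ge k+r$. Our condition is
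\begin{equation}\tag{H}
\hat r=k+r .
\end{equation}
It says that, locally, announcing the secret would create no common knowledge between the players other than the secret itself. It holds in particular under the \emph{full H\"ormander condition} $r=N$.

\begin{theorem}[Well-posedness]\label{main}
The following are equivalent:
\begin{enumerate}
\item Condition {\rm(H)} holds.
\item The signals are well posed for every secret $S$.
\item For the Gaussian secret $S^*$ defined in \eqref{Sstar}, the equation $dX=u_1u_2\,d^-B$ has a continuous solution on $[0,T]$ for all controls with values in $[-1,1]$.
\end{enumerate}
\end{theorem}

\begin{theorem}[The semimartingale case]\label{semi}
$B$ is a $\mathbb{G}$-semimartingale on $[0,T]$ for every secret if and only if $\dim(\hat V_1+\hat V_2)=k+\dim(V_1+V_2)$ almost everywhere.
\end{theorem}

The pair $Y$ has a conditional density given $\F_T$ exactly when $\dim(V_1+V_2)=N$ almost everywhere. So the hypothesis of \cite{DrO1} is the elliptic case of (H). The simplest example that needs a bracket is
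\begin{equation}\label{heis}
Y_1=(W_1,\,W_3),\qquad Y_2=(W_2,\;S+W_3+c\,W_1W_2),\qquad S\in\R .
\end{equation}
The pooled filtration does not depend on $c$, and it contains $S$, which may encode the whole path of $B$. Yet these signals are well posed for every secret if $c\neq0$, and not if $c=0$.

The reason is that a smooth function of two actions is a rapidly convergent sum of products, with one factor for each player. Such products are almost uncorrelated with the fine digits of $W_1W_2$. A discrete analogue is the inner product extractor of Chor and Goldreich \cite{CG}. The difficulty is that the state keeps mixing the players' information at all time scales. We control this by treating the conditional law of $Y$ as an operator, on which iterated It\^o integrals act as Schur multipliers.

The Donsker delta method for one insider is developed in \cite{DrO2} and \cite{DrO3}. Rough paths were applied to equations with anticipating initial values and vector fields in \cite{CFV}, and were related to forward integrals in \cite{GORT}. Control with full knowledge of the path degenerates when the volatility is controlled \cite{DFG}, and \cite{AC} removes the degeneracy by requiring regular controls. These results do not cover measurable anticipating controls in the volatility. We borrow the argument of Lemma \ref{smooth} from Christ, Nagel, Stein and Wainger \cite{CNSW}. The secret $S^*$ is modelled on the Gaussian enlargements of \cite{CJ}. Unlike \cite{DrO1}, we do not treat jumps.

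The paper is organized as follows:
\begin{itemize}
\item In Section 2 we represent the conditional law of $Y$ by smoothing operators.
\item In Sections 3 and 4 we deduce estimates for iterated integrals of the controls.
\item In Sections 5 and 6 we prove that (H) is sufficient and necessary, and we prove Theorem \ref{semi}.
\item In Section 7 we treat the example \eqref{heis} and the approximation of Nash equilibria.
\end{itemize}

\section{The Donsker delta functional as an operator}

In Sections 2--5 we assume (H) and fix a secret $S$.

Let $(s_0,w_0)$ be a regular point. By the Frobenius theorem, there is near it an analytic submersion $\kappa$ into $\R^{N-r}$ with $\ker d\kappa=\hat L$. Since $\hat V_i\subset\hat L$, locally $\kappa$ is a function of $F_i$, for each $i$. So we can choose analytic coordinates $y_i=(\kappa,y_i')$ near $F_i(s_0,w_0)$. When $r=N$ there is no $\kappa$, and we take $y_i'=y_i$.

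As $\hat L$ projects onto $\R^k$, the map $z=(s,\kappa)$ is a submersion. Its kernel contains $L$ and has dimension $r$, so it equals $L$. Complete $z$ to analytic coordinates $(z,\xi)$ with $\xi\in\R^r$, and write
\[
F_i=(\kappa,\phi_i(z,\xi)).
\]
For fixed $z$, the map $\phi_i(z,\cdot)$ is a submersion with kernel $V_i$. The fields tangent to $V_1$ or $V_2$, together with their brackets, span $\R^r$.

Choose open cubes $U,U_0,U_1,U_2$, centred at the values of $s,\kappa,\phi_1,\phi_2$ at our point. The maps $(s,F_i)$ are submersions and $W$ has a positive continuous density. So for small cubes there is $c_0>0$ such that, for $i=1,2$,
\begin{equation}\label{lower}
\text{on }\{S\in U\},\text{ the density of }Y_i\text{ given }\F_T\text{ is at least }c_0\text{ on }U_0\times U_i .
\end{equation}
All cubes carry normalized Lebesgue measure. Let $\eta$ be the law of $((\kappa,y_1'),(\kappa,y_2'))$ when $\kappa,y_1',y_2'$ are independent and uniform on $U_0,U_1,U_2$.

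Let $\chi\geq0$ be smooth, with compact support in the coordinate neighbourhood, and suppose that $s,\kappa,\phi_1,\phi_2$ map this support into the cubes. We also write $\chi$ for $\chi(S,W)$. A change of variables gives a real $\rho\in C_c^\infty$ such that, for bounded real Borel $f_1,f_2$,
\begin{equation}\label{rep}
\E[\chi f_1(Y_1)f_2(Y_2)|\F_T]=\int_{U_0}\big\langle f_1(\kappa,\cdot),\Pi_{(S,\kappa)}f_2(\kappa,\cdot)\big\rangle\,d\kappa .
\end{equation}
Here $\Pi_z:L^2(U_2)\to L^2(U_1)$ is defined by
\[
\langle f_1,\Pi_zf_2\rangle=\int f_1(\phi_1(z,\xi))\,f_2(\phi_2(z,\xi))\,\rho(z,\xi)\,d\xi .
\]
These operators are uniformly bounded, by the Cauchy--Schwarz inequality, and they vanish for $s\notin U$. They replace the conditional Donsker delta functional. In general their kernels are singular measures.

Identify $U_i$ with a torus, and let $P_j$ be the orthogonal projection onto the trigonometric polynomials of degree at most $2^j$ in each variable.

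\begin{lemma}\label{smooth}
If the support of $\chi$ lies in a sufficiently small neighbourhood of $(s_0,w_0)$, there are $C$ and $\beta\in(0,1]$ such that
\[
\|\Pi_z-P_j\Pi_zP_j\|\le C2^{-\beta j}\qquad\text{for all }z\text{ and }j\geq0 .
\]
\end{lemma}

\dproof
We suppress $z$. All constants are uniform in it. By symmetry and density, it suffices to show that $\|\Pi f\|\le C\lambda^{-\beta}$ when $\lambda=2^j$ and $f$ is a trigonometric polynomial with $\|f\|=1$ and $P_jf=0$.

Put $R_if=f\circ\phi_i$, so that $\Pi=R_1^*\rho R_2$. Complete $\phi_i$ to an analytic coordinate system, and let $\gamma_i^\tau$ be translation by $\tau$ in the added coordinates. This is the joint flow of commuting vector fields that span $V_i$. The value $R_iR_i^*g(\xi)$ is the integral of $g(\gamma_i^\tau\xi)$ over $\tau$ against a smooth weight. Therefore
\begin{equation}\label{iter}
\langle(\Pi^*\Pi)^{r+1}f,f\rangle=\iint f(\phi_2(\Gamma^\tau\xi))\,\overline{f(\phi_2(\xi))}\,a(\xi,\tau)\,d\xi\,d\tau ,
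\end{equation}
where $\Gamma^\tau=\gamma_1^{\tau_{2r+1}}\cdots\gamma_2^{\tau_2}\gamma_1^{\tau_1}$ is an alternating product and $a$ is smooth. On the support of $a$ all intermediate points lie in the support of $\rho$. Hence $\tau$ is small there when the support of $\chi$ is small.

Let $(z_0,\xi_0)$ be our base point. The bracket condition implies that some composition of $r$ flows of the above fields, applied to $\xi_0$, has rank $r$ at arbitrarily small times \cite{K}. Indeed, as long as the manifold obtained has dimension less than $r$, some field fails to be tangent to it at some nearby point, and its flow adds a dimension. Such a composition is a restriction of $\tau\mapsto\Gamma^\tau\xi_0$.

So some maximal minor $D(z,\xi,\tau)$ of $\partial_\tau(\phi_2\circ\Gamma^\tau)$ is such that $D(z_0,\xi_0,\cdot)$ does not vanish identically near $0$. By analyticity, some directional derivative of $D$ in $\tau$, of order $n\ge0$, is nonzero at $(z_0,\xi_0,0)$. Take the support of $\chi$ so small that this derivative is bounded away from $0$ on a convex set containing the support of $a$. Van der Corput's sublevel estimate, applied on lines, then shows that within this set
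\[
|\{\tau:|D|\le2\delta\}|\le C\delta^{1/(n+1)},\qquad 0<\delta\le1 .
\]

Split \eqref{iter} by a smooth function of $D/\delta$ into parts supported in $\{|D|\le2\delta\}$ and in $\{|D|\ge\delta\}$. Each $\Gamma^\tau$ is a diffeomorphism with Jacobian bounded below, and $\phi_2$ is a submersion. By the Cauchy--Schwarz inequality, the first part is therefore at most $C\delta^{1/(2n+2)}$.

For the second part, use the Fourier series of $f$ to write $f=\sum_e\partial_eg_e$ with $\|g_e\|\le C/\lambda$. By Cramer's rule, $(\partial_eg_e)\circ\phi_2\circ\Gamma^\tau$ is $D^{-1}$ times a combination, with smooth coefficients, of $\tau$-derivatives of $g_e\circ\phi_2\circ\Gamma^\tau$. One integration by parts in $\tau$ bounds the second part by $C\delta^{-2}\lambda^{-1}$.

With $\delta=\lambda^{-1/4}$, the expression \eqref{iter} is at most a constant times a negative power of $\lambda$. By Jensen's inequality for the spectral measure of $\Pi^*\Pi$, it is at least $\|\Pi f\|^{2r+2}$.
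\fproof

We call such a function $\chi$ a \emph{patch}. Since $(S,W)$ has a density, it is a.s.\ regular, and a partition of unity writes $\mathbf{P}$ as a countable sum of measures $\chi\mathbf{P}$. So tightness and convergence in probability can be checked one patch at a time.

\section{A transfer principle}

An \emph{elementary field} is a random function
\[
\Phi(y)=\sum_{a,b}\Phi_{ab}\,\one_{E_{1,a}}(y_1)\,\one_{E_{2,b}}(y_2),
\]
where $(E_{1,a})$ and $(E_{2,b})$ are finite Borel partitions, and the $\Phi_{ab}$ are complex $\F_T$-measurable variables with all moments. The substitution $\Phi(Y)$ is unambiguous.

Let $K$ be a deterministic finite rank operator between Hilbert spaces. Suppose that these spaces have orthogonal decompositions indexed by $b$ and $a$, so that $K$ has blocks $K_{ab}$. Let $\Phi\circ K$ be the operator with blocks $\Phi_{ab}K_{ab}$. For an even integer $p\geq2$, let $\|K\|_p=(\operatorname{tr}(K^*K)^{p/2})^{1/p}$ be the Schatten norm. Put
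\[
\Np(\Phi)=\sup\big\{(\E\|\Phi\circ K\|_p^p)^{1/p}:\ \|K\|_p\le1\big\},
\]
the supremum being over all such spaces, decompositions and operators. This depends only on the matrix $(\Phi_{ab})$. Taking a single nonzero block shows that $\E|\Phi_{ab}|\le\Np(\Phi)$.

\begin{theorem}[Transfer principle]\label{transfer}
For each patch $\chi$ there is an even $p$ with the following property. For every $\delta>0$ there is a bounded $\F_T\otimes$Borel measurable function $\pi_\delta(\omega,y)$, vanishing unless $S\in U$, such that every elementary field satisfies
\begin{equation}\label{tr}
\Big|\E[\chi\Phi(Y)]-\E\int\Phi(y)\pi_\delta(y)\,\eta(dy)\Big|\le\delta\,\Np(\Phi).
\end{equation}
In particular, $|\E[\chi\Phi(Y)]|\le C\Np(\Phi)$.
\end{theorem}

\dproof
Fix $\kappa\in U_0$. The partitions defining $\Phi$ cut $U_1$ and $U_2$ into pieces, and so decompose $L^2(U_1)$ and $L^2(U_2)$. By \eqref{rep}, $\E[\chi\Phi(Y)]$ is the integral over $\kappa$ of $\E\langle1,(\Phi\circ\Pi_{(S,\kappa)})1\rangle$.

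Let $d=\max(d_1,d_2)$. In the trigonometric bases, $P_j\Pi_zP_j$ is a matrix of size at most $C2^{dj}$, whose entries are $C2^j$-Lipschitz in $s$. Divide each side of $U$ into $2^{(d+2)j}$ equal parts, and let $S_j$ be the centre of the subcube containing $S$. Put
\[
\Pi^j=\one_{\{S\in U\}}P_j\Pi_{(S_j,\kappa)}P_j .
\]
By Lemma \ref{smooth}, $\|\Pi^j-\Pi_{(S,\kappa)}\|\le C2^{-\beta j}$.

The random operator $\Pi^{j+1}-\Pi^j$ takes at most $2^{k(d+2)(j+1)}$ nonzero values $K$. Each has rank at most $C2^{dj}$ and norm at most $C2^{-\beta j}$, so $\|K\|_p\le C2^{dj/p-\beta j}$. Bounding the value taken by the maximum over all values, we get
\begin{align*}
\E\big|\langle1,(\Phi\circ(\Pi^{j+1}-\Pi^j))1\rangle\big|
&\le\Big(\sum_K\E\|\Phi\circ K\|_p^p\Big)^{1/p}\\
&\le C\,2^{(k(d+2)+d)j/p-\beta j}\,\Np(\Phi).
\end{align*}
Choose $p$ so that $(k(d+2)+d)/p\le\beta/2$. Summing the series shows that replacing $\Pi_{(S,\kappa)}$ by $\Pi^j$ costs at most $C2^{-\beta j/2}\Np(\Phi)$, uniformly in $\kappa$. For fixed $j$, the kernel of $\Pi^j$ is bounded uniformly in $(\omega,\kappa)$. Let $\pi_\delta$ be this kernel, for $j$ large.

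The last assertion follows from \eqref{tr} with $\delta=1$, because $\E|\Phi(y)|\le\Np(\Phi)$ for every $y$.
\fproof

\section{Iterated integrals of product controls}

Call a process $h_i(t,y_i)$ \emph{elementary} if it equals $\sum_a\one_{E_{i,a}}(y_i)h_{i,a}(t)$, for a finite Borel partition and $\mathbb{F}$-predictable $h_{i,a}$. A \emph{product process} is $h=h_1(t,y_1)h_2(t,y_2)$, with real elementary factors bounded by $1$. When several occur together, we pass to common partitions.

A \emph{word integral} of length $n$ is an iterated It\^o integral, computed for fixed $y$, of the form
\[
I=\int_{0<t_1<\dots<t_n<T}\psi(t_1,\dots,t_n)\,h^1(t_1)\cdots h^n(t_n)\,d\zeta^1(t_1)\cdots d\zeta^n(t_n).
\]
Here the $h^j$ are product processes, each $d\zeta^j$ is $dB$ or $dt$, and $\psi$ is a deterministic Borel function with $|\psi|\le1$. The \emph{order} $o(I)$ counts $\frac12$ for each $dB$ and $1$ for each $dt$. We say that $I$ \emph{lives on} $\Lambda\subset[0,T]$ if $\psi$ vanishes outside $\Lambda^n$. A word integral is an elementary field.

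\begin{lemma}\label{word}
Let $I,I'$ be word integrals of lengths $n,n'$ that live on $\Lambda$.
\begin{enumerate}
\item $\Np(I)\le(p-1)^{n/2}|\Lambda|^{o(I)}$.
\item $II'$ is a sum of at most $3^{n+n'}$ word integrals that live on $\Lambda$, each of length at most $n+n'$ and of order $o(I)+o(I')$.
\end{enumerate}
\end{lemma}

\dproof
Let $Q(t)=\int_0^tG\,dB$, where $G$ is predictable, has bounded moments of all orders, and takes values in a finite-dimensional space of operators. The second derivative of $\|Q\|_p^p$ in the direction $G$ is a sum of $p(p-1)$ traces. By H\"older's inequality for Schatten norms, each is at most $\|Q\|_p^{p-2}\|G\|_p^2$. So It\^o's formula gives, for $\mu(t)=\E\|Q(t)\|_p^p$,
\[
\mu'(t)\le\tfrac12p(p-1)\,\mu(t)^{1-2/p}\,(\E\|G(t)\|_p^p)^{2/p}.
\]
Hence
\begin{equation}\label{bdg}
(\E\|Q(t)\|_p^p)^{2/p}\le(p-1)\int_0^t(\E\|G(v)\|_p^p)^{2/p}\,dv .
\end{equation}
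This is a form of the known uniform smoothness of the Schatten classes \cite{BCL}.

For a product process $h$ and any operator $K$, we have $h(t)\circ K=h_1(t)Kh_2(t)$, where $h_1(t)$ and $h_2(t)$ act as block diagonal contractions. Therefore, for every $\omega$,
\begin{equation}\label{contr}
\|h(t)\circ K\|_p\le\|K\|_p .
\end{equation}
Write $I=\int_\Lambda h^n(t)I_t\,d\zeta^n(t)$, where $I_t$ is an $\F_t$-measurable word integral of length $n-1$. Then $I\circ K=\int_\Lambda h^n(t)\circ(I_t\circ K)\,d\zeta^n(t)$. Part 1 follows by induction from \eqref{contr}, using \eqref{bdg} for $dB$ and Minkowski's inequality for $dt$.

For part 2, apply It\^o's product rule repeatedly. This expresses $II'$ as a sum over the ways of interlacing the two lists of times, where a $dB$ from one list may merge with a $dB$ from the other into a $dt$. In each term the kernel is the product of the two kernels. A merged letter carries a product of two product processes, which is again a product process.
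\fproof

\begin{coro}\label{mom}
Let $\chi$ be a patch.
\begin{enumerate}
\item If $I$ has length $n$ and lives on $\Lambda$, and $q$ is even, then $\E[\chi I(Y)^q]\le C_{n,q}|\Lambda|^{q\,o(I)}$.
\item Let each $D_n$ be a difference of two word integrals of length at most $2$. If $\E\int\one_{\{S\in U\}}D_n^2\,d\eta\to0$, then $\E[\chi D_n(Y)^2]\to0$.
\end{enumerate}
\end{coro}

\dproof
Lemma \ref{word} bounds $\Np(I^q)$ by a constant times $|\Lambda|^{q\,o(I)}$, and it bounds $\Np(D_n^2)$ uniformly in $n$. Apply Theorem \ref{transfer}. In part 2, let $n\to\infty$ in \eqref{tr} and then let $\delta\to0$.
\fproof

\section{A sufficient condition for well-posedness}

We prove that 1 implies 2 in Theorem \ref{main}. We use three standard results on rough paths. Increments are written $Z_{t,t'}$, and $\alpha=2/5$.

\begin{itemize}
\item \emph{Kolmogorov's criterion} \cite[Theorem 3.1 and its proof]{FH}. Let $A,\tilde A,\mathbb{A}$ be continuous, with $\mathbb{A}_{t,t''}=\mathbb{A}_{t,t'}+\mathbb{A}_{t',t''}+A_{t,t'}\tilde A_{t',t''}$. Suppose that for all $q$ the $L^q$ norms of $A_{t,t'}$ and $\tilde A_{t,t'}$ are at most $C_q|t'-t|^{1/2}$, and that of $\mathbb{A}_{t,t'}$ is at most $C_q|t'-t|$. Then for $\alpha'<1/2$ the H\"older norms $\|\tilde A\|_{\alpha'}$ and $\|\mathbb{A}\|_{2\alpha'}$ have expectations bounded in terms of the $C_q$.
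\item \emph{The sewing lemma} \cite[Lemma 4.2]{FH}. If $|\Xi_{t,t''}-\Xi_{t,t'}-\Xi_{t',t''}|\le K|t''-t|^{3\alpha}$, then the Riemann sums of $\Xi$ converge, with error at most $CK(\text{mesh})^{3\alpha-1}$.
\item \emph{Rough differential equations} \cite[Chapter 8]{FH}. Let $\mathbf{Z}$ be an $\alpha$-H\"older rough path in a Banach space, not necessarily geometric, and let $\Sigma\in C_b^3$. Then $dX=\Sigma(X)\,d\mathbf{Z}$, $X(0)=x_0$, has a unique solution controlled by $Z$ with Gubinelli derivative $\Sigma(X)$. It depends continuously on $\mathbf{Z}$.
\end{itemize}

\noindent\textbf{Step 1: The driving path.}
Cut off $b$ and $\sigma$ smoothly outside a neighbourhood of $\mathbf{A}_1\times\mathbf{A}_2$, and expand them in real Fourier series in the actions:
\[
b(x,a)=\sum_{\nu\ge1}b_\nu(x)\varphi_\nu(a),\qquad \sigma(x,a)=\sum_{\nu\ge1}\sigma_\nu(x)\varphi_\nu(a).
\]
The $\varphi_\nu$ are products of sines and cosines of single coordinates, listed by increasing frequency. Every $C_b^n$ norm of $b_\nu$ and $\sigma_\nu$ decays faster than any power of $\nu$. On $\mathcal{X}=\ell^1(\mathbb{N}\times\{0,1\})$ put
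\[
\Sigma(x)z=\sum_\nu\nu^3\big(b_\nu(x)z^{\nu,0}+\sigma_\nu(x)z^{\nu,1}\big).
\]
Then $\Sigma\in C_b^3$.

For an elementary control $u$, each $\varphi_\nu(u)$ is a product process. Define
\[
Z^{\nu,0}=\nu^{-3}\int_0^\cdot\varphi_\nu(u)\,dv,\qquad Z^{\nu,1}=\nu^{-3}\int_0^\cdot\varphi_\nu(u)\,dB,\qquad \mathbb{Z}_{t,t'}=\int_t^{t'}Z_{t,v}\otimes dZ_v ,
\]
by It\^o integration for fixed $y$, followed by the substitution $y=Y$. For $0<\varepsilon\le1$, let $Z^\varepsilon$ be $Z$ with $dB$ replaced by $\dot B^\varepsilon dv$, and put
\[
\mathbb{Z}^\varepsilon_{t,t'}=\int_t^{t'}Z_{t,v}\otimes dZ^\varepsilon_v .
\]
Set $(Z^0,\mathbb{Z}^0)=(Z,\mathbb{Z})=\mathbf{Z}(u)$. For all $\varepsilon\in[0,1]$,
\begin{equation}\label{chen}
\mathbb{Z}^\varepsilon_{t,t''}=\mathbb{Z}^\varepsilon_{t,t'}+\mathbb{Z}^\varepsilon_{t',t''}+Z_{t,t'}\otimes Z^\varepsilon_{t',t''}.
\end{equation}

\noindent\textbf{Step 2: Uniform bounds.}
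Up to the weights, a coordinate of $Z^\varepsilon_{t,t'}$ or $\mathbb{Z}^\varepsilon_{t,t'}$ that does not contain $\dot B^\varepsilon$ is a word integral living on $[t,t']$. The other coordinates have the form
\begin{equation}\label{delay}
\int_t^{t'}Ah\,\dot B^\varepsilon\,dv=\frac1\varepsilon\int_0^\varepsilon I_\theta\,d\theta,\qquad
I_\theta=\int_0^T(\one_{(t,t']}Ah)(v-\theta)\,dB(v),
\end{equation}
where $h=\varphi_\nu(u)$, and $A(v)$ is either $1$ or an unweighted coordinate of $Z_{t,v}$. This is the stochastic Fubini theorem, applied on each cell of the partition. A delayed product process is a product process. So $I_\theta$ is a word integral with an indicator kernel, living on a set of measure at most $2(t'-t)$.

By Corollary \ref{mom} and Minkowski's inequality, the unweighted coordinates satisfy Kolmogorov's criterion under $\chi\mathbf{P}$. The constants do not depend on the coordinate, on $u$ or on $\varepsilon$. Fix $\alpha'\in(\alpha,1/2)$ and put
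\[
R^\varepsilon(u)=\sum_{\nu,\iota}\nu\,\|(Z^\varepsilon)^{\nu,\iota}\|_{\alpha'}+\sum_{\nu,\iota,\nu',\iota'}\nu\nu'\,\|(\mathbb{Z}^\varepsilon)^{\nu,\iota;\nu',\iota'}\|_{2\alpha'} .
\]
Since $\sum\nu^{-2}<\infty$, the expectations $\E[\chi R^\varepsilon(u)]$ are uniformly bounded. Hence
\begin{equation}\label{tight}
R^\varepsilon(u)\text{ is bounded in probability, uniformly in }u\text{ and }\varepsilon .
\end{equation}
By the Arzel\`a--Ascoli theorem, the sets $\{R^0\le C\}$ are compact in the space of $\alpha$-H\"older rough paths over $\mathcal{X}$. On them, convergence of all coordinates at rational times is equivalent to convergence of rough paths.

\medskip
\noindent\textbf{Step 3: Stability.}
Let $u^n,\tilde u^n$ be elementary, with $u^n(\cdot,Y)-\tilde u^n(\cdot,Y)\to0$ in $dt\otimes\mathbf{P}$-measure. We claim that for each coordinate of $Z^\varepsilon_{t,t'}$ and $\mathbb{Z}^\varepsilon_{t,t'}$, the difference between its values for $u^n$ and $\tilde u^n$ tends to $0$ in $L^2(\chi\mathbf{P})$, uniformly in $\varepsilon\in[0,1]$.

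By \eqref{delay}, it suffices to treat the differences $D_n$ of the corresponding word integrals, with an arbitrary sequence of delays $\theta_n$. Work under $\mathbf{P}\otimes\eta$, where these are ordinary It\^o integrals. Each player's control depends on only one of $y_1,y_2$. So \eqref{lower} shows that $u^n-\tilde u^n\to0$ in measure on the event $\{S\in U\}$.

If integrands tend to $0$ in $L^2(dt)$ in probability on some event, their It\^o integrals tend to $0$ uniformly in probability on that event. Applying this at most twice gives $D_n\to0$ in probability on $\{S\in U\}$. The fourth moments of $D_n$ under $\mathbf{P}\otimes\eta$ are bounded. Part 2 of Corollary \ref{mom} now proves the claim.

Every control $u$ is a limit in measure of elementary controls $u^n$. By the claim and \eqref{tight}, $\mathbf{Z}(u^n)$ converges in probability to a rough path $\mathbf{Z}(u)$, which does not depend on the sequence. For $\varepsilon>0$, define $Z^\varepsilon$ and $\mathbb{Z}^\varepsilon$ by the same Lebesgue integrals as before. They are the limits of those for $u^n$. So \eqref{chen}, \eqref{tight} and the claim extend to all controls, by Fatou's lemma and approximation.

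For elementary $u$, formula \eqref{delay} and the It\^o isometry on each cell give
\begin{equation}\label{conv}
Z^\varepsilon_{t,t'}\to Z_{t,t'},\qquad \mathbb{Z}^\varepsilon_{t,t'}\to\mathbb{Z}_{t,t'}\qquad\text{in probability as }\varepsilon\to0,
\end{equation}
coordinate by coordinate. As the claim is uniform in $\varepsilon$, this holds for every control. By \eqref{tight} it also holds in $\ell^1$ norm.

\medskip
\noindent\textbf{Step 4: Forward integrals are rough integrals.}
Let $(A,A')$ be a random path with values in the linear maps from $\mathcal{X}$ to $\R^m$, a.s.\ controlled by $Z$. This means that $A'$ is $\alpha$-H\"older and that $A^\sharp_{t,t'}=A_{t,t'}-A'_tZ_{t,t'}$ is $O(|t'-t|^{2\alpha})$. Put $\Xi^\varepsilon_{t,t'}=A_tZ^\varepsilon_{t,t'}+A'_t\mathbb{Z}^\varepsilon_{t,t'}$. By \eqref{chen},
\[
\Xi^\varepsilon_{t,t''}-\Xi^\varepsilon_{t,t'}-\Xi^\varepsilon_{t',t''}=-A^\sharp_{t,t'}Z^\varepsilon_{t',t''}-A'_{t,t'}\mathbb{Z}^\varepsilon_{t',t''}.
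\]
By \eqref{tight}, the sewing lemma applies with a constant that is bounded in probability, uniformly in $\varepsilon$.

For $\varepsilon=0$ the limit of the Riemann sums is the rough integral $\int A\,d\mathbf{Z}$. For $\varepsilon>0$ it is the Stieltjes integral $\int A\,dZ^\varepsilon$, because $Z^\varepsilon$ is Lipschitz and $\mathbb{Z}^\varepsilon_{t,t'}=O(|t'-t|^{1+\alpha})$. On a fixed partition, the sums converge as $\varepsilon\to0$ by \eqref{conv}. Letting the mesh tend to $0$, we obtain
\begin{equation}\label{fr}
\int_0^tA\,dZ^\varepsilon\longrightarrow\int_0^tA\,d\mathbf{Z}\qquad\text{in probability.}
\end{equation}
The convergence is uniform in $t$, since by \eqref{tight} a last incomplete interval contributes $O((\text{mesh})^\alpha)$ in probability.

\medskip
\noindent\textbf{Step 5: Conclusion.}
Taking $A$ constant in \eqref{fr} gives $M(t,x)=\sum_\nu\nu^3\sigma_\nu(x)Z^{\nu,1}_t$, which is continuous in $(t,x)$. The drift part of $Z$ is Lipschitz. So \eqref{reg} says exactly that $X$ is controlled by $Z$ with derivative $\Sigma(X)$.

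For such an $X$, the path $A=\Sigma(X)$ is controlled, and
\[
\int_0^t\Sigma(X)\,dZ^\varepsilon=\int_0^tb(X,u)\,dv+\int_0^t\sigma(X,u)\,\dot B^\varepsilon\,dv .
\]
By \eqref{fr}, $X$ solves \eqref{state} if and only if it solves $dX=\Sigma(X)\,d\mathbf{Z}(u)$. This proves (W1). The solution map is continuous, hence uniformly continuous on the compact sets $\{R^0\le C\}$. So (W2) follows from Step 3, and (W3) follows from \eqref{tight}.
\fproof

\begin{remark}\label{subst}
{\rm For an elementary control, $X^u(t)=x(t,Y)$, where $x(t,y)$ is the It\^o solution with $y$ fixed, as in \cite{DrO1}. Indeed, on each cell $\mathbf{Z}(u)$ is the rough path of an $\mathbb{F}$-predictable control. For such a control the solution is $\mathbb{F}$-adapted, and the forward integral is an It\^o integral.}
\end{remark}

\section{A necessary condition}

Let $h_n=T/(2kn^2)$. Place consecutive blocks $n=1,2,\dots$ in $[0,T]$, where block $n$ consists of $k$ left-open intervals $I_{n,1},\dots,I_{n,k}$ of length $h_n$. Write $B(I)$ for the increment of $B$ over $I$. The vectors $G_n=(h_n^{-1/2}B(I_{n,j}))_{j\le k}$ are independent and standard Gaussian. Put
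\begin{equation}\label{Sstar}
S^*=\sum_{n\ge1}\frac{G_n}{n!},
\end{equation}
and let $S^*_n$ be the $n$th partial sum. Thus $S^*$ is a nondegenerate Gaussian vector of Wiener integrals. Write $F=(F_1,F_2)$.

\begin{lemma}\label{blow}
Let $\Delta(s,y)$ be a real Borel function, smooth near $(s_0,F(s_0,w_0))$, with $\partial_{s_j}\Delta\ne0$ at that point. Suppose that $\Delta(s,F(s,w))=0$ near $(s_0,w_0)$. If $S=S^*$, then with positive probability
\begin{equation}\label{sums}
\Big|\sum_{n\le M}\sin\big(n!\,\Delta(S^*_{n-1},Y)\big)B(I_{n,j})\Big|\longrightarrow\infty\qquad(M\to\infty).
\end{equation}
\end{lemma}

\dproof
Work on the event that $(S^*,W)$ lies in a small ball around $(s_0,w_0)$. It has positive probability, and on it $\gamma=\nabla_s\Delta(S^*,Y)$ satisfies $\gamma_j\neq0$. Almost surely $|G_n|=O(\sqrt{\log n})$. Since $\Delta(S^*,Y)=0$, Taylor's formula gives
\[
n!\,\Delta(S^*_{n-1},Y)=-\gamma\cdot G_n+O(n^{-1}\log n).
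\]
By the strong law of large numbers, a.s.
\[
\frac1M\sum_{n\le M}G_{n,j}\sin(\gamma'\cdot G_n)\longrightarrow\gamma'_je^{-|\gamma'|^2/2}
\]
for all rational $\gamma'$. The summands are $|G_n|^2$-Lipschitz in $\gamma'$, so this holds for all $\gamma'$ at once, and hence for $\gamma'=\gamma$. Now $B(I_{n,j})=\sqrt{T/2k}\;G_{n,j}/n$. Summation by parts shows that the sum in \eqref{sums}, divided by $\log M$, tends to $-\sqrt{T/2k}\,\gamma_je^{-|\gamma|^2/2}\ne0$.
\fproof

\noindent\textbf{End of the proof of Theorem \ref{main}.}
Clearly 2 implies 3. Suppose that (H) fails. Then $r<N$.

Near a regular point $(s_0,w_0)$, the Frobenius theorem gives a map $\kappa$ into $\R^{N-r}$ such that $(s,\kappa)$ is a submersion with kernel $L$. The submersion $(s,F_i)$ has kernel $V_i\subset L$. So locally
\[
\kappa=a_1(s,F_1)=a_2(s,F_2)
\]
for smooth maps $a_1,a_2$. We claim that $\partial_sa_1(s,F_1)$ and $\partial_sa_2(s,F_2)$ do not agree on any neighbourhood of the point.

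Suppose that they do. Their common value is constant along $V_1$ and $V_2$, hence along $L$. So it has the form $H(s,\kappa)$ with $H$ smooth. As the maps $(s,F_i)$ are open, we get $\partial_sa_i(s,y_i)=H(s,a_i(s,y_i))$ locally. For $(s,w)$ near our point, the two functions $s'\mapsto a_i(s',F_i(s,w))$ thus solve the same differential equation along the segment from $s$ to $s_0$. They agree at $s$, and therefore
\[
a_1(s_0,F_1)=a_2(s_0,F_2).
\]
This function is constant along $\hat V_1$ and $\hat V_2$, hence along $\hat L$. It equals $\kappa$ on $\{s=s_0\}$, so it has rank $N-r$ at our point. Hence $\hat r\le k+r$, which contradicts the failure of (H).

So at some nearby point, one component of $a_1(s,y_1)-a_2(s,y_2)$ satisfies the hypotheses of Lemma \ref{blow}. Keep this component of each $a_i$, extend it by $0$, and put $\theta_{i,n}=n!\,a_i(S^*_{n-1},Y_i)$. Player $i$ knows $\theta_{i,n}$ at the start of block $n$, and
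\[
\sin(\theta_{1,n}-\theta_{2,n})=\sin\theta_{1,n}\cos\theta_{2,n}-\cos\theta_{1,n}\sin\theta_{2,n}.
\]
Consider the two pairs of controls that equal $(\sin\theta_{1,n},\cos\theta_{2,n})$ and $(\cos\theta_{1,n},\sin\theta_{2,n})$ on $I_{n,j}$, and vanish elsewhere. Up to the end of any block, the forward integral of $u_1u_2$ is the corresponding finite sum. By Lemma \ref{blow}, for one of the two pairs these sums are unbounded with positive probability. So 3 fails.
\fproof

\noindent\textbf{Proof of Theorem \ref{semi}.}
We have $\hat V_1\cap\hat V_2=\ker dF$ and $V_1\cap V_2=\ker dF\cap\ker ds$. Counting dimensions, the condition says that $dF$ and $\partial_wF$ have the same maximal rank. We work near points where both ranks are maximal.

Suppose that the ranks agree. Then $F$ maps a neighbourhood of such a point onto a submanifold, and each $F(s,\cdot)$ is a submersion into it. Countably many such neighbourhoods cover almost all of $\R^{k+N}$. So the conditional law of $Y$ given $\F_T$ is absolutely continuous with respect to a fixed measure, namely a weighted sum of the volume measures of these submanifolds. By Jacod's theorem \cite{J}, this makes $B$ a $\mathbb{G}$-semimartingale on $[0,T]$.

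Suppose that they differ. The local image of $(s,F)$ is a submanifold of dimension $k+\operatorname{rank}\partial_wF$. Its tangent space projects onto the range of $dF$, so it is too small to contain $\R^k\times\{0\}$. Hence some defining function $\Delta$ of this submanifold satisfies the hypotheses of Lemma \ref{blow}. The sums in \eqref{sums} are values of the integral of a bounded $\mathbb{G}$-predictable process. They would be a.s.\ bounded if $B$ were a $\mathbb{G}$-semimartingale.
\fproof

\section{Applications}

\subsection{Two insiders who together know the whole path}

For the signals \eqref{heis}, the spaces $V_1$ and $V_2$ are spanned by $\partial_{w_2}$ and $\partial_{w_1}-cw_2\partial_{w_3}$. The bracket of these fields is $-c\,\partial_{w_3}$. So $r=3=N$ if $c\ne0$.

If $c=0$, then $r=2$. Moreover $\partial_s\in\hat V_1$ and $\partial_s-\partial_{w_3}\in\hat V_2$, so $\hat r=4$ and (H) fails.

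For every $c$, the pair $Y$ determines $(S,W)$. Since Wiener space is a standard atomless probability space, there is a standard normal variable that generates $\F_T$ up to null sets. Theorem \ref{main} gives the following.

\begin{coro}
Let $S$ be such a variable, and let $c\neq0$ in \eqref{heis}. Then $(Y_1,Y_2)$ determines the path of $B$ on $[0,T]$, so $B$ is not a $\mathbb{G}$-semimartingale on any subinterval. Nevertheless the signals are well posed.
\end{coro}

\subsection{Approximation of Nash equilibria}

Let $f_i\in C_b^\infty$, and let $g_i$ be bounded and continuous. Under (H), the performance functionals
\[
J_i(u)=\E\Big[\int_0^Tf_i(X^u(t),u(t))\,dt+g_i(X^u(T))\Big]
\]
are defined for all controls.

Blur the signals by adding to $Y$ an independent Gaussian vector of covariance $\varsigma^2I$, with density $n_\varsigma$. The blurred pair has the conditional Donsker delta functional $q_\varsigma(y)=\E[n_\varsigma(y-Y)|\F_T]$. With $x(t,y)$ as in Remark \ref{subst}, the blurred game has the performance functionals
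\[
J_i^\varsigma(u)=\int\E\Big[q_\varsigma(y)\Big\{\int_0^Tf_i(x(t,y),u(t,y))\,dt+g_i(x(T,y))\Big\}\Big]dy .
\]
These have the form studied in \cite{DrO1}. In both games, a strategy is a function $u_i(t,y_i,\omega)$.

\begin{theorem}[Approximation by games with a Donsker delta functional]\label{nash}
Assume the full H\"ormander condition $r=N$. Then, for every secret,
\[
e(\varsigma):=\max_i\sup_u|J_i^\varsigma(u)-J_i(u)|\longrightarrow0\qquad\text{as }\varsigma\to0 .
\]
Hence every Nash equilibrium of either game is a $2e(\varsigma)$-equilibrium of the other. In the zero-sum case, the upper and lower values of the blurred game converge to those of the original game.
\end{theorem}

\dproof
Both functionals are continuous under local convergence of the $u_i$ in $dt\otimes\mathbf{P}\otimes dy_i$-measure. For $J_i$ this follows from (W2), since each $Y_i$ has a conditional density. So we may restrict to elementary controls.

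Put $u^h(t,y)=u(t,y+h)$. By Remark \ref{subst}, $J_i^\varsigma(u)=\int J_i(u^h)\,n_\varsigma(h)\,dh$. It therefore suffices to show that $J_i(\tilde u^n)-J_i(u^n)\to0$ whenever the $u^n$ are elementary, $h^n\to0$ and $\tilde u^n=(u^n)^{h^n}$.

After adding the running payoff as a coordinate of the state, $J_i(u)$ is the expectation of a bounded continuous function of $\mathbf{Z}(u)$. By \eqref{tight}, we may pass to a subsequence along which the laws of $\mathbf{Z}(u^n)$ and $\mathbf{Z}(\tilde u^n)$ converge. We show that the two limits agree.

Let $\ell(Z)$ be a real linear combination of finitely many coordinates of $Z$ at finitely many times. For fixed $y$ we can write $\ell(Z(u^n))=\int_0^TH\,dB+\int_0^TH'\,dt$, where $H,H'$ are combinations of product processes with coefficients that depend only on $\ell$. Let $\Phi^n_t$ be the exponential of $\sqrt{-1}$ times these integrals up to time $t$. Then $Q=\Phi^n\circ K$ solves
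\[
dQ=\sqrt{-1}\,H\circ Q\,dB+\big(\sqrt{-1}\,H'-\tfrac12H^2\big)\circ Q\,dt,\qquad Q(0)=K .
\]
By \eqref{bdg}, \eqref{contr} and Gronwall's inequality, $\Np(\Phi^n_T)\le C$ uniformly in $n$. The field $\Phi^n_T(\cdot+h^n)$ has the same matrix, and so the same bound.

Since $r=N$, the measure $\eta$ is normalized Lebesgue measure on $U_1\times U_2$. Extend $\pi_\delta$ by $0$. As $|\Phi_T^n|=1$, the estimate \eqref{tr} gives
\[
\big|\E[\chi\Phi^n_T(Y+h^n)]-\E[\chi\Phi^n_T(Y)]\big|\le2C\delta+C\,\E\int|\pi_\delta(y-h^n)-\pi_\delta(y)|\,dy .
\]
Let $n\to\infty$, then $\delta\to0$, and sum over the patches. This shows that the first level $Z$ has the same law under both limits.

The difference between a coordinate of $\mathbb{Z}_{t,t'}$ and its left-point Riemann sum is, up to a weight, a word integral of length $2$. For fixed $y$ its second moment is at most a constant times the mesh. By part 2 of Corollary \ref{mom}, it tends to $0$ in probability with the mesh, uniformly over elementary controls. So under both limits $\mathbb{Z}$ is the limit in probability of the Riemann sums of $Z$, and the limits agree.

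The statements on equilibria and values follow directly from the uniform convergence.
\fproof

\begin{remark}
{\rm Theorem \ref{nash} does not assert that equilibria exist. It shows that an equilibrium found by the Donsker delta method for slightly blurred signals is an approximate equilibrium for the exact signals, even when these have no joint conditional density and $B$ is not a $\mathbb{G}$-semimartingale.}
\end{remark}

\end{document}
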